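# An inverse theorem for the two-copy test of fermionic Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell sampling on two copies tests pure fermionic Gaussianity with a number of samples independent of system size. The known guarantees describe inputs that pass with probability close to one. Here we determine what the same measurement reveals when the passing probability is small. For an arbitrary, possibly mixed, fermionic input, the outcome has magnitude $O(L+1)$ with non-negligible probability if and only if the input has non-negligible weight on states with $O(L^2+1)$ quasiparticles above a single Gaussian state. The bounds are independent of the number of modes and polynomial in the probabilities, and the quadratic scale is optimal. The quasiparticles cannot be omitted: some pure states pass more than half of the time while their Gaussian fidelity tends to zero. We obtain a tolerant two-copy test for quasiparticle number, with a polynomial gap, that applies at every weight and to mixed inputs. The proof replaces the second copy by an extremal reference state, whose collective fluctuations must be small, and then applies a fermionic form of Stein's method on three copies.

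## I. Introduction

Fermionic Gaussian states are the ground states of quadratic Hamiltonians and the usual starting point for describing interacting fermions. They are characterized by one operator on two copies [5, 6]. If $\gamma_1,\dots,\gamma_{2n}$ are the Majorana operators of $n$ modes and

$$
\Lambda=\sum_{\mu=1}^{2n}\gamma_\mu\otimes\gamma_\mu ,
$$

then a pure state $\psi$ is Gaussian exactly when $\Lambda\,\psi\otimes\psi=0$. The operator $\Lambda$ can be measured by Bell sampling [7, 8].

Yaghubi Rad *et al.* [1], and independently Refs. [2–4], proved that this characterization is robust uniformly in $n$. A pure state for which $\Lambda=0$ with probability close to one is close to a Gaussian state. The gradient-flow argument of Ref. [1] applies when this acceptance probability exceeds $7/8$.

Many structured states lie below that threshold. Examples include a superposition of ten distant Gaussian states, a Gaussian state carrying a few correlated excitations, and a preparation that yields a Gaussian state once in ten attempts. Each is accepted with a probability that stays positive as $n$ grows. We ask whether anything else can behave this way:

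> *Which states pass the Gaussianity test with non-negligible probability?*

For stabilizer states, the corresponding question is answered by inverse theorems from additive combinatorics: a non-negligible advantage in the test implies non-negligible stabilizer fidelity [10–12]. The same statement is false for Gaussian states. We show that the correct conclusion is non-negligible weight on states with *few quasiparticles* above one Gaussian state. This holds for all mixed fermionic inputs, and the number of quasiparticles scales as the square of the measured value of $\Lambda$.

## II. Main results and techniques

Every pure Gaussian state $g$, of either parity, is the vacuum of annihilation operators $a_1,\dots,a_n$ that are linear in the Majorana operators. Let $N_g=\sum_ja_j^\dagger a_j$ count its quasiparticles. For a density operator $\rho$, define

$$
w_r(\rho)=\max_g\ \operatorname{Tr}\big[\rho\,\mathbf 1(N_g\le r)\big].
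$$

Thus $w_0$ is the Gaussian fidelity. For a pure state, $w_r$ is the best fidelity achieved by applying a polynomial of degree at most $r$ in the creation operators to an optimally chosen Gaussian state.

**Theorem 1 (Inverse theorem).** *There is a universal constant $C$ such that, for every $n$, all density operators $\rho,\sigma$ on $n$ fermionic modes, and all $L\ge0$ and $r\ge1$,*

$$
\Pr_{\rho\otimes\sigma}\big[\,|\Lambda|\le L\,\big]\ \le\ w_r(\rho)+C\left(\frac{L}{\sqrt r}+r^{-1/26}\right).
\tag{1}
$$

No promise on purity, parity or particle number is needed, and the two inputs may differ. The next statement shows that the first two terms in Eq. (1) have the right form.

**Proposition 2 (Converse and sharpness).**

1. *For every $\rho$, $r\ge0$ and $L>0$,*
$$\Pr_{\rho\otimes\rho}[|\Lambda|\le L]\ge w_r(\rho)^2\Big(1-\frac{16r}{L^2}\Big),\qquad \max_g\Pr_{\rho\otimes g}[|\Lambda|\le L]\ge w_r(\rho)\Big(1-\frac{8r}{L^2}\Big).$$
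2. *For every integer $r\ge1$ and every $L\ge0$, there are $n$-mode states $\rho_n$ with $w_r(\rho_n)\to0$ and*
$$\liminf_{n\to\infty}\Pr_{\rho_n\otimes\rho_n}[|\Lambda|\le L]\ge c\min\{1,(L+1)/\sqrt r\},$$
*where $c>0$ is universal.*
3. *There are pure states whose Gaussian fidelity tends to zero and whose acceptance probability is at least $35/64-o(1)$.*

Setting $L=0$ characterizes the acceptance probability $p(\rho)=\Pr_{\rho\otimes\rho}[\Lambda=0]$ up to a polynomial.

**Corollary 3 (Acceptance probability).** *Let $W(\rho)=\sup_{r\ge0}w_r(\rho)/\sqrt{r+1}$. Every fermionic state satisfies*

$$
\tfrac18W(\rho)^2\le p(\rho)\le C\,W(\rho)^{1/14}.
$$

Keeping the value of $\Lambda$ gives a tolerant test.

**Corollary 4 (Tolerant two-copy testing).** *Let $r\ge0$, $0<\alpha\le1$, $0<\varepsilon<\alpha^2$ and $0<\delta<1/2$. Put $r'=C(r\varepsilon^{-3}+\varepsilon^{-26})$. Bell sampling on $O(\varepsilon^{-2}\log(1/\delta))$ pairs of copies of an arbitrary fermionic state $\rho$ distinguishes $w_r(\rho)\ge\alpha$ from $w_{r'}(\rho)\le\alpha^2-\varepsilon$, with error probability at most $\delta$.*

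Finally, every pure state splits into boundedly many structured parts and a remainder that rarely produces small outcomes.

**Corollary 5 (Decomposition).** *Let $L\ge0$, $0<\varepsilon<1$ and $r=C(L^2\varepsilon^{-2}+\varepsilon^{-26})$. Every unit vector in fermionic Fock space can be written as $\psi=\psi_1+\dots+\psi_k+\psi_\ast$ with $k\le2/\varepsilon$, where the squared norms of the terms sum to one, each $\psi_i$ has at most $r$ quasiparticles above some Gaussian state, and*

$$
\|\mathbf 1(|\Lambda|\le L)\,\psi_\ast\otimes\phi\|^2\le\varepsilon\qquad\text{for every unit vector }\phi .
$$

### A. The measurement

The measurement is that of Refs. [1, 7, 8]. One performs $n$ Bell measurements in the Jordan–Wigner encoding and computes $\Lambda$ in linear time. We threshold $|\Lambda|$ at a general level $L$.

The second moment of the outcome is easy to interpret. If $\Gamma$ is the covariance matrix of $\rho$, then $\langle\Lambda^2\rangle=2n-\|\Gamma\|_{\mathrm F}^2$, which is comparable to $\min_g\operatorname{Tr}\rho N_g$. However, this moment is dominated by the large outcomes. For an equal superposition of the empty and the filled state it is $2n$, although half of the state is exactly Gaussian. Theorem 1 extracts a Gaussian state from the small outcomes alone.

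### B. Reference states and anticoncentration

The proof treats the second input as a reference that we are free to choose. We maximize the probability of a small outcome, plus a small reward for references with a small value of $V=2n-\|\Gamma\|_{\mathrm F}^2$.

*The maximizer has small collective fluctuations.* Suppose that a quadratic observable fluctuates strongly in the reference. Measuring it coarsely increases the expected reward. The back-action is a random Gaussian unitary, and an exact commutator identity shows that it barely changes the probability of a small outcome. This contradicts maximality.

*Small fluctuations force $\Lambda$ to spread.* If the maximizer has $V>r$, we show that $\Lambda$ is spread over a scale of at least $\sqrt V$, whatever the first input is. The argument is an approximate Gaussian integration by parts. Its error is a sum of squares, and fermionic anticommutation turns that sum into a commutator on three copies.

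*Otherwise the reference supplies the Gaussian state.* If $V\le r$, the covariance matrix of the reference determines a Gaussian state $g$. Components with many more than $V$ quasiparticles above $g$ rarely give small outcomes, and the remaining components contribute at most $w_r(\rho)$.

## III. Discussion and conclusion

### A. Related work

*Fermionic Gaussianity testing.* The two-copy constraint is due to Bravyi [5]; see also Ref. [6]. Bell-sampling tests and covariance-based measures are studied in Refs. [7–9]. Refs. [1–4] establish mode-independent soundness for pure inputs, and Refs. [1, 2] also give tolerant tests near the Gaussian family. These results bound Gaussian fidelity. By Proposition 2, no mode-independent bound of that kind extends to acceptance probabilities below $35/64$. We borrow the rotation algebra on three copies from Refs. [1–3], but use neither its spectral gap nor gradient flow.

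*Inverse theorems for stabilizer states.* Refs. [10–12] prove polynomial inverse theorems for stabilizer fidelity using the polynomial Freiman–Ruzsa theorem [13]. Our proof uses no result from additive combinatorics. The idea of selecting an extremizer of a penalized functional is, however, modeled on Ref. [13].

*Localization and Stein's method.* Reducing a covariance by weak Gaussian observations is the mechanism of Eldan's stochastic localization [14]. Related conditioning arguments give product approximations of quantum states [15]. The integration by parts follows Stein [16]. Anticommutators of odd operators are used to bound quartic fermionic expressions by Hastings and O'Donnell [17] and by Christiansen [18], and Lemma E.1 applies a related cancellation to smooth functions of $\Lambda$. Christiansen's estimate, stated in Appendix C, is the only non-elementary external result that we use.

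### B. Conclusion and open questions

Small outcomes of fermionic Bell sampling have one source, up to errors independent of system size: weight on states with few quasiparticles above a Gaussian state. This interprets the existing two-copy experiment over the whole range of acceptance probabilities and for mixed inputs.

Three questions remain open. First, the best exponent in the last term of Eq. (1) lies between $1/26$ and $1/2$, and we have not determined it. Second, our proof gives no efficient procedure for finding the Gaussian state. Third, we prove nothing for bosons. Both the commutator bound and the sum of squares use canonical anticommutation, so a bosonic theorem would need a different argument.

## References

1. M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto and A. A. Mele, *Testing quantum Gaussianity with constant sample complexity*, arXiv:2609.40270.
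2. V. Iyer, B. O'Gorman, O. Parekh, K. Thompson and A. Zhao, *Optimal testing of fermionic and bosonic Gaussian states*, arXiv:2609.39113.
3. J. Briët, D. Castro-Silva, M. Walter and F. Witteveen, *Testing bosonic and fermionic Gaussian states with a constant number of copies*, arXiv:2610.06794.
4. M. West and M. Larocca, *Fermionic Gaussianity can be tested with mode-independent sample-complexity*, arXiv:2610.02050.
5. S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. **5**, 216 (2005).
6. F. de Melo, P. Ćwikliński and B. M. Terhal, *The power of noisy fermionic quantum computation*, New J. Phys. **15**, 013015 (2013).
7. T. Haug, X. Turkeshi and P. Sierant, *Practical tests and witnesses of fermionic non-Gaussianity*, arXiv:2605.26218.
8. P. S. Tarabunga, *Fermionic non-Gaussianity via Bell sampling: monotones and efficient quantum algorithms*, arXiv:2606.05066.
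9. P. S. Tarabunga *et al.*, *Computable fermionic non-Gaussianity from the covariance matrix*, arXiv:2607.02242.
10. S. Arunachalam and A. Dutt, *Polynomial-time tolerant testing stabilizer states*, STOC 2025.
11. Z. Bao, P. van Dordrecht and J. Helsen, *Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation*, STOC 2025.
12. S. Mehraban and M. Tahmasbi, *Improved bounds for testing low stabilizer complexity states*, STOC 2025.
13. W. T. Gowers, B. Green, F. Manners and T. Tao, *On a conjecture of Marton*, Ann. of Math. **201** (2025).
14. R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. **23**, 532 (2013).
15. F. G. S. L. Brandão and A. W. Harrow, *Product-state approximations to quantum states*, Commun. Math. Phys. **342**, 47 (2016).
16. C. Stein, *A bound for the error in the normal approximation to the distribution of a sum of dependent random variables*, Proc. Sixth Berkeley Symposium (1972).
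17. M. B. Hastings and R. O'Donnell, *Optimizing strongly interacting fermionic Hamiltonians*, STOC 2022.
18. M. R. Christiansen, *Hilbert–Schmidt estimates for fermionic 2-body operators*, Commun. Math. Phys. **405** (2024).

---

# Supplementary Material

## Appendix A: Reader's guide

Appendix C sets up the copy algebra and proves moment and commutator estimates. Appendix D constructs the reference state. Appendix E proves two anticoncentration bounds, one for references with large $V$ and one for references with small $V$. Appendices D and E are independent of each other. Appendix F combines them to prove Theorem 1 and then derives the other statements of Section II.

## Appendix B: Notation table

| Notation | Meaning |
|---|---|
| $\lesssim$, $O(\cdot)$ | Bounds with universal constants |
| $x,y,z$ | Generators of rotations of copies $01$, $02$, $12$ |
| $\phi$ | Pure reference state of definite parity |
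| $\mathcal E$ | Partial expectation over a reference copy |
| $\Gamma$, $V$ | Covariance matrix of $\phi$, and $2n-\lVert\Gamma\rVert_{\mathrm F}^2$ |
| $N$, $\bar N$, $\Delta$ | Quasiparticle number in the frame of $\phi$, its mean, and its mean absolute deviation |
| $S$ | Largest variance in $\phi$ of a normalized quadratic observable |
| $T$ | Total quasiparticle number of copies $0$ and $1$ |
| $\chi_L$, $f_\ell$ | Compactly supported window, and smooth window |

## Appendix C: Preliminaries

### 1. Copies and copy rotations

Let $\Pi$ be the parity operator, and call a density operator *even* if it commutes with $\Pi$. This includes pure states of either parity. The operator $\Lambda^2$ commutes with the parity of each copy, and $N_g$ commutes with $\Pi$. Replacing each input $\rho$ by $(\rho+\Pi\rho\Pi)/2$ therefore changes neither side of Eq. (1). We assume from now on that inputs are even.

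On three copies, the operators

$$
c_{\mu,0}=\gamma_\mu\otimes I\otimes I,\qquad c_{\mu,1}=\Pi\otimes\gamma_\mu\otimes I,\qquad c_{\mu,2}=\Pi\otimes\Pi\otimes\gamma_\mu
$$

are mutually anticommuting Majorana operators. Define

$$
x=\tfrac i2\sum_\mu c_{\mu,0}c_{\mu,1},\qquad y=\tfrac i2\sum_\mu c_{\mu,0}c_{\mu,2},\qquad z=\tfrac i2\sum_\mu c_{\mu,1}c_{\mu,2}.
$$

These Hermitian operators have integer spectrum and satisfy

$$
[x,y]=-iz,\qquad[y,z]=-ix,\qquad[z,x]=-iy .
$$

They commute with $\mathcal C=x^2+y^2+z^2$. With $\hat\Gamma_{\mu\nu}=\frac i2[\gamma_\mu,\gamma_\nu]$, expanding the square gives

$$
4x^2=\Lambda^2=2n-\sum_{\mu,\nu}\hat\Gamma_{\mu\nu}\otimes\hat\Gamma_{\mu\nu}
\tag{C1}
$$

on copies $0,1$. The same formula gives $4z^2$ on copies $1,2$. In particular $|\Lambda|=2|x|$.

Copy $0$ holds the input, and copies $1$ and $2$ hold a reference $\phi$. For a polynomial $B$ in the $c_{\mu,0}$ and a polynomial $B'$ in the Majorana operators of one reference copy, set $\mathcal E(BB')=\langle B'\rangle_\phi B$, and extend linearly. Odd monomials have zero expectation in $\phi$. It follows that $\mathcal E$ commutes with adjoints and with multiplication by operators of copy $0$. For the same reason, if $Y$ involves only copies $0,1$ and $Y'$ only copies $0,2$, then

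$$
\langle YY'\rangle_{\xi\otimes\phi\otimes\phi}=\langle\xi|\mathcal E(Y)\,\mathcal E(Y')|\xi\rangle .
\tag{C2}
$$

### 2. The frame of a reference state

Let $\Gamma=\langle\hat\Gamma\rangle_\phi$ and $V=2n-\|\Gamma\|_{\mathrm F}^2$. For a real antisymmetric matrix $h$, put $H_h=\sum_{\mu,\nu}h_{\mu\nu}\hat\Gamma_{\mu\nu}$, and define

$$
S=\max_{\|h\|_{\mathrm F}=1}\operatorname{Var}_\phi(H_h).
$$

Bring $\Gamma$ to block-diagonal form by an orthogonal change of Majorana operators. This gives modes with occupations $n_j$ such that $\nu_j=\langle1-2n_j\rangle_\phi\in[0,1]$. We call these modes the *frame* of $\phi$. Their vacuum is a Gaussian state $g$. Write

$$
N=N_g,\qquad\bar N=\langle N\rangle_\phi,\qquad\Delta=\langle|N-\bar N|\rangle_\phi .
$$

By Eq. (C1),

$$
A:=\mathcal E(4x^2)=2n-H_\Gamma=\sum_j\big[2(1-\nu_j)+4\nu_jn_j\big],\qquad\langle A\rangle_\phi=V .
$$

Since $V=2\sum_j(1-\nu_j^2)$ and $\bar N=\frac12\sum_j(1-\nu_j)$,

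$$
4\bar N\le V\le8\bar N,\qquad A\ge4\bar N,\qquad A\ge2N .
\tag{C3}
$$

Moreover, $A-4N=2\sum_j(1-\nu_j)(1-2n_j)$ equals $H_h$ for some $h$ with $\|h\|_{\mathrm F}^2=2\sum_j(1-\nu_j)^2\le V$. Hence

$$
4\Delta\le\langle|A-V|\rangle_\phi+\sqrt{SV}.
\tag{C4}
$$

### 3. Moments on product states

Fix any Gaussian state. Let $a_j$ and $b_j$ be its annihilation operators formed from the $c_{\mu,0}$ and the $c_{\mu,1}$, with number operators $N_0$ and $N_1$. Set

$$
J=\sum_ja_j^\dagger b_j,\qquad u=J+J^\dagger,\qquad v=N_0-N_1,\qquad T=N_0+N_1 .
$$

Then

$$
x=i(J-J^\dagger),\qquad[J,J^\dagger]=v,\qquad[x,u]=2iv,\qquad[x,v]=-2iu .
$$

Each of $x,u,v$ commutes with $T$ and has absolute value at most $T$.

We use the following theorem of Christiansen [18]. *In a normalized state of exactly $k$ fermions, the matrix $\langle a_{i'}^\dagger a_{j'}^\dagger a_ja_i\rangle$, indexed by ordered pairs, has Hilbert–Schmidt norm at most $\sqrt5\,k$.*

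**Lemma C.1 (Moment bounds).** *Let $\Psi=\alpha\otimes\beta$ be a product vector.*

1. *For every real function $\omega$, both $\|x\,\omega(T)\Psi\|^2$ and $\|u\,\omega(T)\Psi\|^2$ are at most $2\langle\Psi|T\omega(T)^2|\Psi\rangle$.*
2. *If $\alpha$ and $\beta$ have at most $R\ge1$ quasiparticles, then $\|x^2\Psi\|\lesssim R\|\Psi\|$.*

*Proof.* A fixed word in $J,J^\dagger$ sends distinct joint eigenspaces of $(N_0,N_1)$ to orthogonal spaces. To bound such a word, it is therefore enough to treat unit vectors $\alpha,\beta$ with definite numbers $k,l$.

We have $\|J\Psi\|^2=\sum_{i,j}\langle a_ia_j^\dagger\rangle\langle b_i^\dagger b_j\rangle\le l$, because the first matrix lies between $0$ and $I$ and the second is positive with trace $l$. Likewise $\|J^\dagger\Psi\|^2\le k$. This proves the first claim.

Normal ordering gives

$$
\|J^2\Psi\|^2=2l(l-1)-4(l-1)\sum_{i,j}\langle a_j^\dagger a_i\rangle\langle b_i^\dagger b_j\rangle+\sum_{i,j,i',j'}\langle a_{i'}^\dagger a_{j'}^\dagger a_ja_i\rangle\langle b_i^\dagger b_j^\dagger b_{j'}b_{i'}\rangle .
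$$

The middle term is nonpositive. The last is at most $5kl$ by Cauchy–Schwarz and Christiansen's bound. Thus $\|J^2\Psi\|^2\le7R^2$. Also

$$
\|J^\dagger J\Psi\|^2=\|J^2\Psi\|^2+(k-l+2)\|J\Psi\|^2\le10R^2 .
$$

The same bounds hold with $J$ and $J^\dagger$ exchanged, and $x^2=JJ^\dagger+J^\dagger J-J^2-J^{\dagger2}$. ∎

**Lemma C.2 (Tail of two reference copies).** *If $V\ge1$ and $t>0$, then*

$$
\langle z^2\mathbf 1(|z|>t)\rangle_{\phi\otimes\phi}\lesssim V^2/t^2+\Delta .
$$

*Proof.* Apply Lemma C.1 to copies $1,2$ in the frame of $\phi$. Put $\phi'=\mathbf 1(N\le V)\phi$ and $\phi''=\phi-\phi'$. Then

$$
\|z\mathbf 1(|z|>t)\,\phi'\otimes\phi'\|\le\|z^2\phi'\otimes\phi'\|/t\lesssim V/t .
$$

The rest of $\phi\otimes\phi$ is $\phi''\otimes\phi+\phi'\otimes\phi''$. Applying $z$ to either term gives squared norm at most $2\langle\phi''|N+\bar N|\phi''\rangle$. This is at most $4\Delta$, because $N+\bar N\le2(N-\bar N)$ when $N>V\ge4\bar N$. ∎

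### 4. Smooth windows

For $\ell\ge1$, let

$$
f_\ell(t)=\Big(\frac{\sin(t/2\ell)}{t/2\ell}\Big)^2,\qquad F_\ell(t)=\int_0^tf_\ell(s)\,ds .
$$

Then $0\le f_\ell\le1$, $f_\ell\ge\frac12$ on $[-\ell,\ell]$, and $|F_\ell|\le\pi\ell$. The function $f_\ell$ is the Fourier transform of a probability measure on $[-1/\ell,1/\ell]$.

For $\kappa\in[0,1]$, put $q(t)=F_\ell(t)-\kappa t$. Then $|q'|\le1$, $|q(t)|\le|t|$, and $q'(t)=\int e^{i\theta t}dm(\theta)$ for a signed measure $m$ on $[-1/\ell,1/\ell]$ of total variation at most $2$. Duhamel's formula gives

$$
[q(x),B]=\int dm(\theta)\int_0^1e^{is\theta x}[x,B]\,e^{i(1-s)\theta x}\,ds .
\tag{C5}
$$

Take $B=u$ and move $v$ to the right. Conjugation by $e^{i\theta x}$ changes $v$ by an operator of norm at most $2|\theta|T$ on each eigenspace of $T$. On each such eigenspace, therefore,

$$
\big\|[q(x),u]-2i\,q'(x)v\big\|\lesssim T/\ell .
\tag{C6}
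$$

## Appendix D: Choosing the reference state

### 1. Gaussian unitaries on one input

Let $I_L$ be the indicator of $[-L-1,L+1]$. On the integers, define

$$
\chi_L(k)=\tfrac12\big[I_L(k+1)+I_L(k-1)\big],\qquad\zeta(k)=\tfrac14\big[I_L(k+1)-I_L(k-1)\big].
$$

Then $\mathbf 1(|k|\le L)\le\chi_L(k)\le\mathbf 1(|k|\le L+2)$. Also $|\zeta|\le\frac14$, and $\zeta(k)=0$ for $|k|>L+2$.

**Lemma D.1 (Commutator bounds).** *Let $\rho,\sigma$ be even states, and let $H_h$ act on copy $1$. Then*

$$
\big|\langle[\chi_L(x),H_h]\rangle_{\rho\otimes\sigma}\big|\lesssim\|h\|_{\mathrm F}.
$$

*If $\Gamma$ and $V$ are those of $\sigma$, then also*

$$
\big|\langle[\chi_L(x),H_\Gamma]\rangle_{\rho\otimes\sigma}\big|\lesssim\sqrt V+L+1 .
$$

*Proof.* The map $[x,\cdot]$ has eigenvalues $\pm1$ on the span of the Majorana operators of copies $0,1$. So $H_h$ connects only eigenvalues of $x$ that differ by $0$ or $\pm2$. Since $\chi_L(k+2)-\chi_L(k)=2[\zeta(k)+\zeta(k+2)]$, comparing matrix elements gives

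$$
[\chi_L(x),H_h]=\zeta(x)[x,H_h]+[x,H_h]\zeta(x).
$$

For a complex matrix $B$, write $X_B=\sum_{\mu,\nu}B_{\mu\nu}c_{\mu,0}c_{\nu,1}$. Then $[x,H_h]=-2X_h$, which is anti-Hermitian. The quantity to be bounded is thus at most $4|\langle\zeta(x)X_h\rangle|$.

The Gram matrix $G^\sigma_{\mu\nu}=\langle\gamma_\mu\gamma_\nu\rangle_\sigma$ equals $I-i\Gamma$ and lies between $0$ and $2I$. The same bounds hold for $G^\rho$. Hence

$$
\langle X_B^\dagger X_B\rangle=\sum\bar B_{\mu\nu}B_{\mu'\nu'}G^\rho_{\mu\mu'}G^\sigma_{\nu\nu'}\le2\operatorname{Tr}\big[(B^{\mathsf T})^\dagger(I-i\Gamma)B^{\mathsf T}\big].
$$

Taking $B=h$ and applying Cauchy–Schwarz proves the first bound.

For the second, take $B=\Gamma+iI$. Then $X_\Gamma=X_B-2x$ and $B^{\mathsf T}=i(I+i\Gamma)$, so

$$
\langle X_B^\dagger X_B\rangle\le2\operatorname{Tr}\big[(I+i\Gamma)^2(I-i\Gamma)\big]=2V .
$$

Finally, $\|x\zeta(x)\|\le(L+2)/4$. ∎

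### 2. An extremal reference

**Theorem D.2 (Reference with small fluctuations).** *Let $\rho$ be even, $r\ge1$ and $0\le L\le\sqrt r$. There is a pure state $\phi$ of definite parity such that*

$$
\langle\chi_L(x)\rangle_{\rho\otimes\sigma}\le\langle\chi_L(x)\rangle_{\rho\otimes\phi}+r^{-1/26}\qquad\text{for every even }\sigma,
\tag{D1}
$$

*and, with $D=V+r$,*

$$
S\lesssim D^{9/13},\qquad\Delta\lesssim D^{11/13}.
\tag{D2}
$$

*Proof.* Put $\beta=1/26$, and maximize

$$
\Phi(\sigma)=\langle\chi_L(x)\rangle_{\rho\otimes\sigma}+\big(V(\sigma)+r\big)^{-\beta}
$$

over even states. Since $V$ is concave and nonnegative, $\Phi$ is convex. Its maximum is therefore attained at a pure state $\phi$ of definite parity. This gives Eq. (D1).

We compare $\phi$ with the outcomes of a weak measurement. For a quadratic observable $H$ and a width $\eta>0$, use the Kraus operators

$$
(2\pi\eta^2)^{-1/4}\exp\big[-(H-t)^2/4\eta^2\big],\qquad t\in\mathbb R .
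$$

Let $\phi_t$ be the normalized state after outcome $t$. It has definite parity, and

$$
\mathbb E_t\,|\phi_t\rangle\langle\phi_t|=\mathbb E_s\,e^{isH}|\phi\rangle\langle\phi|e^{-isH},\qquad
\mathbb E_t\operatorname{Var}_{\phi_t}(H)\le\eta^2,
\tag{D3}
$$

where $s$ is a centered Gaussian variable of variance $1/4\eta^2$. The identity is checked in an eigenbasis of $H$. For the inequality, $t$ is distributed as an eigenvalue of $H$ plus independent noise of variance $\eta^2$. The conditional mean $\langle H\rangle_{\phi_t}$ estimates that eigenvalue at least as well as $t$ does.

Since $\mathbb E_t\Phi(\phi_t)\le\Phi(\phi)$, the average gain in the second term of $\Phi$ is at most the average loss in the first.

*Step 1: the bound on $S$.* We may assume $S\ge12$. Measure an observable $H_h$ with $\|h\|_{\mathrm F}=1$ and variance $S$, using $\eta^2=S/2$. By Eq. (D3) and Lemma D.1, the loss is $O(\mathbb E|s|)=O(S^{-1/2})$.

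Let $\Gamma_t$ and $\Gamma^{(s)}$ be the covariance matrices of $\phi_t$ and $e^{isH_h}\phi$. They have the same mean $\bar\Gamma$. The matrix $\Gamma^{(s)}$ is the conjugate of $\Gamma$ by $e^{\pm4sh}$. It therefore has the same Frobenius norm as $\Gamma$, and $\|\Gamma^{(s)}-\Gamma\|_{\mathrm F}\le8|s|$. Consequently

$$
\|\bar\Gamma\|_{\mathrm F}^2\ge\|\Gamma\|_{\mathrm F}^2-64\,\mathbb Es^2=\|\Gamma\|_{\mathrm F}^2-32/S .
$$

By the law of total variance and Eq. (D3),

$$
\mathbb E_t\|\Gamma_t-\bar\Gamma\|_{\mathrm F}^2\ge\operatorname{Var}_t\langle H_h\rangle_{\phi_t}\ge S/2 .
$$

Together these give $\mathbb E_tV(\phi_t)\le V+32/S-S/2\le V-S/4$. By convexity, the gain is at least $\beta D^{-1-\beta}S/4$. Comparing it with the loss yields $S^{3/2}\lesssim D^{1+\beta}$, that is, $S\lesssim D^{9/13}$.

*Step 2: the bound on $\Delta$.* Let $\Omega=\langle|A-V|\rangle_\phi$. By Eq. (C4) and Step 1, it suffices to prove $\Omega\lesssim D^{11/13}$. Assume $\Omega>0$, and measure $A=2n-H_\Gamma$ with $\eta=\Omega/2$.

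The state $e^{isA}\phi$ has covariance matrix $\Gamma$ for every $s$. The second bound of Lemma D.1 therefore applies along the whole evolution, and the loss is $O(\sqrt D/\Omega)$.

Put $Y=2(\langle A\rangle_{\phi_t}-V)/D$. Expanding $\|\Gamma_t-\Gamma\|_{\mathrm F}^2\ge0$ gives

$$
0<V(\phi_t)+r\le D(1+Y).
$$

We have $\mathbb EY=0$ and $Y>-1$, so $\mathbb E|Y|\le2$. Equation (D3) and the triangle inequality give $\mathbb E|Y|\ge2(\Omega-\eta)/D=\Omega/D$.

For $Y>-1$ we have $(1+Y)^{-\beta}-1+\beta Y\gtrsim Y^2/(1+|Y|)$. By Jensen's inequality, the gain is at least a constant times

$$
D^{-\beta}\frac{(\mathbb E|Y|)^2}{1+\mathbb E|Y|}\ge\frac{\Omega^2}{3D^{2+\beta}} .
$$

Comparing it with the loss yields $\Omega^3\lesssim D^{5/2+\beta}=D^{33/13}$. ∎

## Appendix E: Anticoncentration

Throughout this appendix, $\phi$ is a pure state of definite parity, $\ell\ge1$, and quasiparticles are counted in the frame of $\phi$.

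### 1. References with many quasiparticles

Assume $V\ge1$. The operator $K=\mathcal E(f_\ell(x))$ lies between $0$ and $I$ and commutes with parity. Let $\kappa=\|K\|$, and choose a unit eigenvector $\xi$ of definite parity with eigenvalue $\kappa$. Set $q(t)=F_\ell(t)-\kappa t$. This choice ensures that

$$
\mathcal E(q'(x))\,\xi=0 .
\tag{E1}
$$

Expectations in this subsection are taken in $\Psi=\xi\otimes\phi\otimes\phi$. Put

$$
M=\langle\mathcal C\rangle=2\langle x^2\rangle+V/4 .
$$

Equation (C3) gives

$$
V/4\le M\le4\langle x^2\rangle,\qquad\langle T\rangle+\bar N\lesssim M .
\tag{E2}
$$

The error in our integration by parts will be controlled by

$$
Q=\sum_\mu\big\|\mathcal E\big(c_{\mu,1}\,q(x)\big)\xi\big\|^2 .
$$

The next lemma shows that $Q$ is much smaller than $M$ when the reference has small fluctuations and $\ell\gg V^{1/4}$.

**Lemma E.1 (Three-copy estimate).**

$$
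Q\lesssim S+\sqrt{M\Delta}+MV^{1/4}/\ell .
$$

*Proof.* By Eq. (C2),

$$
Q=\sum_\mu\langle q(x)c_{\mu,1}c_{\mu,2}\,q(y)\rangle=-2i\langle q(x)\,z\,q(y)\rangle .
$$

Since $Q$ is real, the last expectation is purely imaginary. Subtracting its complex conjugate gives

$$
iQ=\langle[q(x),z]\,q(y)\rangle-\langle[q(y),z]\,q(x)\rangle+\langle z\,[q(x),q(y)]\rangle .
\tag{E3}
$$

Call a real linear combination $Z$ of $x,y,z$ a *generator of size $\epsilon$* if its coefficient vector has length at most $\epsilon$. Then $Z^2\le\epsilon^2\mathcal C$. Thus $\|ZU\Psi\|\le\epsilon\sqrt M$ for every copy rotation $U$. Moving $x$, $y$ or $z$ past a rotation of angle $O(1/\ell)$ changes it by a generator of size $O(1/\ell)$.

*The first two terms.* Apply Eq. (C5) with $[x,z]=iy$, and move $y$ to the right. Since $\|q(y)\Psi\|\le\sqrt M$,

$$
\langle[q(x),z]\,q(y)\rangle=i\langle q'(x)\,y\,q(y)\rangle+O(M/\ell).
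$$

The leading term vanishes by Eqs. (C2) and (E1). Exchanging the two reference copies shows that the second term of Eq. (E3) is also $O(M/\ell)$.

*The third term.* Applying Eq. (C5) twice gives

$$
\langle z[q(x),q(y)]\rangle=-i\iint dm(\theta)\,dm(\theta')\int_0^1\!\!\int_0^1\langle z\,U_1\,z\,U_2\rangle\,ds\,ds',
$$

where

$$
U_1=e^{is\theta x}e^{is'\theta'y},\qquad U_2=e^{i(1-s')\theta'y}e^{i(1-s)\theta x}.
$$

Let $U=e^{i\theta x}e^{i\theta'y}$. Moving the factors $z$ to the outside gives

$$
\langle zU_1zU_2\rangle=\langle zU_1U_2z\rangle+O(M/\ell),\qquad
\langle e^{i\theta x}z^2e^{i\theta'y}\rangle=\langle zUz\rangle+O(M/\ell).
$$

The rotation $U^{-1}U_1U_2$ is a group commutator of two rotations of angle at most $1/\ell$. It therefore equals $e^{iZ}$ for a generator $Z$ of size $O(\ell^{-2})$.

The operators $Z$ and $z$ each commute with $\mathcal C$. For every $t>0$, it follows that

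$$
\|(e^{iZ}-I)z\Psi\|^2\lesssim\big\langle z^2\min\{1,\mathcal C/\ell^4\}\big\rangle\le\langle z^2\mathbf 1(|z|>t)\rangle+t^2M/\ell^4 .
$$

Take $t^2=\ell^2\sqrt V$. By Lemma C.2 and Eq. (E2), the right side is $O(\Delta+M\sqrt V/\ell^2)$. Using $\|z\Psi\|\le\sqrt M$ and integrating over $\theta,\theta'$, we obtain

$$
Q\lesssim\big|\langle q'(x)z^2q'(y)\rangle\big|+\sqrt{M\Delta}+MV^{1/4}/\ell .
\tag{E4}
$$

*The remaining expectation.* Expand $z^2$ by Eq. (C1) and apply Eq. (C2). Equation (E1) removes the term proportional to $2n$. It also allows us to replace $\hat\Gamma_{\mu\nu}$ by $\hat\Gamma_{\mu\nu}-\Gamma_{\mu\nu}$. With $e_{\mu\nu}=(\hat\Gamma_{\mu\nu}-\Gamma_{\mu\nu})\phi$, this gives

$$
\langle q'(x)z^2q'(y)\rangle=-\tfrac14\sum_{\mu,\nu}\big\|(I\otimes\langle e_{\mu\nu}|)\,q'(x)\,\xi\otimes\phi\big\|^2 .
$$

Separating complex coefficients into real and imaginary parts shows that the Gram matrix of the vectors $e_{\mu\nu}$ has norm at most $2S$. Hence $\sum|e_{\mu\nu}\rangle\langle e_{\mu\nu}|\le2S$. Since $|q'|\le1$, the last display has absolute value at most $S/2$. Substitution in Eq. (E4) completes the proof. ∎

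**Theorem E.2 (Anticoncentration against every input).** *If $V\ge1$ and $\ell\ge1$, then every even state $\rho$ satisfies*

$$
\langle f_\ell(x)\rangle_{\rho\otimes\phi}\lesssim\frac{\ell}{\sqrt V}+\Big(\frac SV\Big)^{1/2}+\Big(\frac\Delta V\Big)^{1/4}+\Big(\frac{V^{1/4}}{\ell}\Big)^{1/2}.
$$

*Proof.* It suffices to bound $\kappa$. Write $x=iu-2iJ^\dagger$, multiply on the left by $q(x)$, and take the real part of the expectation. Equation (C6) gives

$$
\begin{aligned}
\langle x\,q(x)\rangle&=\tfrac i2\langle[q(x),u]\rangle+2\operatorname{Im}\langle q(x)J^\dagger\rangle\\
&=\langle q'(x)(N_1-N_0)\rangle+2\operatorname{Im}\langle q(x)J^\dagger\rangle+O(M/\ell).
\end{aligned}
\tag{E5}
$$

By Eq. (E1), both $\langle q'(x)N_0\rangle$ and $\langle q'(x)\rangle$ vanish. The first term on the right is therefore $\langle q'(x)(N_1-\bar N)\rangle$. We have $|N_1-\bar N|\le T+\bar N$, and $T$ commutes with $x$. Cauchy–Schwarz gives

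$$
|\langle q'(x)(N_1-\bar N)\rangle|\le\langle q'(x)|N_1-\bar N|q'(x)\rangle^{1/2}\Delta^{1/2}\lesssim\sqrt{M\Delta}.
$$

For the second term,

$$
\langle q(x)J^\dagger\rangle=\sum_j\big\langle\mathcal E(b_jq(x))\xi,\ a_j\xi\big\rangle .
$$

The sum $Q$ is invariant under orthogonal changes of Majorana operators, so $\sum_j\|\mathcal E(b_jq(x))\xi\|^2\le Q/2$. Also $\sum_j\|a_j\xi\|^2=\langle N_0\rangle\lesssim M$. The second term is thus $O(\sqrt{MQ})$.

The left side of Eq. (E5) is $\langle xF_\ell(x)\rangle-\kappa\langle x^2\rangle$, and $|\langle xF_\ell(x)\rangle|\le\pi\ell\sqrt M$. Dividing by $\langle x^2\rangle\ge M/4$ gives

$$
\kappa\lesssim\frac\ell{\sqrt M}+\sqrt{\frac\Delta M}+\sqrt{\frac QM}+\frac1\ell .
$$

Insert Lemma E.1, and use $M\ge V/4$ and $\Delta\le2\bar N\le V/2$. ∎

### 2. References with few quasiparticles

**Lemma E.3 (Highly excited components).** *If $r\ge\max\{V,1\}$ and $\ell\ge1$, then every even state $\rho$ satisfies*

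$$
\langle f_\ell(x)\mathbf 1(T>r)\rangle_{\rho\otimes\phi}\lesssim\frac\ell{\sqrt r}+\frac1\ell+\sqrt{\frac\Delta r}.
$$

*Proof.* By linearity, we may take $\rho$ pure and of definite parity. Write $\Psi$ for the two-copy vector, and put $\omega=\mathbf 1(T>r)/T$. Apply Eq. (C6) with $q=F_\ell$, followed by Lemma C.1:

$$
|\langle\omega f_\ell(x)v\rangle|\le\pi\ell\,\|u\omega\Psi\|+O(1/\ell)\lesssim\ell/\sqrt r+1/\ell .
$$

Now $v=(T-2\bar N)-2(N_1-\bar N)$. Since $\bar N\le r/4$, we have $\omega(T-2\bar N)\ge\frac12\mathbf 1(T>r)$, and both sides commute with $f_\ell(x)\ge0$. Hence

$$
\tfrac12\langle f_\ell(x)\mathbf 1(T>r)\rangle\le|\langle\omega f_\ell(x)v\rangle|+2\|\omega(N_1-\bar N)\Psi\| .
$$

On the range $T>r$ we have $|N_1-\bar N|\le T$. The square of the last norm is therefore at most $\Delta/r$. ∎

## Appendix F: Proofs of the main results

### 1. The inverse theorem

*Proof of Theorem 1.* If $L>\sqrt r$, the claim is trivial for $C\ge1$. Otherwise, choose $\phi$ by Theorem D.2. Since $|\Lambda|=2|x|$,

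$$
\Pr_{\rho\otimes\sigma}[|\Lambda|\le L]\le\Pr_{\rho\otimes\phi}[|x|\le L+2]+r^{-1/26}.
$$

Suppose first that $V>r$. Equation (D2) gives $S\lesssim V^{9/13}$ and $\Delta\lesssim V^{11/13}$. Apply Theorem E.2 with $\ell=L+2+V^{6/13}$:

$$
\Pr_{\rho\otimes\phi}[|x|\le L+2]\le2\langle f_\ell(x)\rangle\lesssim\frac L{\sqrt V}+V^{-1/26}+V^{-2/13}+V^{-11/104}\lesssim\frac L{\sqrt r}+r^{-1/26}.
$$

Suppose instead that $V\le r$, so that $\Delta\lesssim r^{11/13}$. Take $\ell=L+2+r^{1/4}$. Since $x$ and $T$ commute,

$$
\Pr_{\rho\otimes\phi}[|x|\le L+2]\le\Pr[T\le r]+2\langle f_\ell(x)\mathbf 1(T>r)\rangle .
$$

The first term is at most $\operatorname{Tr}[\rho\,\mathbf 1(N\le r)]\le w_r(\rho)$. By Lemma E.3, the second is $O(L/\sqrt r+r^{-1/13})$. ∎

### 2. Converse and sharpness

*Proof of Proposition 2.* **(1)** Count quasiparticles above a Gaussian state attaining $w_r(\rho)$. For every product input and every $R\ge0$, Lemma C.1 gives $\langle x^2\mathbf 1(T\le R)\rangle\le2R\Pr[T\le R]$. By Markov's inequality,

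$$
\Pr[|\Lambda|\le L]\ge(1-8R/L^2)\Pr[T\le R].
$$

For $\rho\otimes\rho$, take $R=2r$, so that $\Pr[T\le R]\ge w_r(\rho)^2$. For $\rho\otimes g$, take $R=r$.

**(2)** Put $k=r+1$, and let $\rho_n$ be maximally mixed on the $k$-particle space, which has dimension $d_n=\binom nk$. Every projector $\mathbf 1(N_g\le r)$ has rank $\sum_{j\le r}\binom nj=o(d_n)$. Hence $w_r(\rho_n)\to0$.

Two independent uniform $k$-subsets of the modes are disjoint with probability tending to one. On two disjoint occupation states, $x=\sum_ji(a_j^\dagger b_j-b_j^\dagger a_j)$ is distributed as a sum of $2k$ independent uniform signs. Stirling's formula gives the stated bound.

**(3)** Let $\psi$ be a Haar-random unit vector in the four-particle space. The Gaussian states are obtained from the vacuum by the action of $O(2n)$, so for fixed $\eta>0$ they have an $\eta$-net of size $\exp O_\eta(n^2\log n)$. Each fixed unit vector has squared overlap above $\eta$ with $\psi$ with probability at most $(1-\eta)^{d_n-1}$, where $d_n=\binom n4$. A union bound shows that $w_0(\psi)\to0$ in probability.

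On two copies of the four-particle space, the mean of $|\psi\rangle\langle\psi|^{\otimes2}$ is $(I+\mathrm{SWAP})/[d_n(d_n+1)]$. There SWAP agrees with $e^{i\pi x/2}$, which acts as the identity on $\ker x$. The calculation in part 2 with $k=4$ then gives

$$
\mathbb E\,p(\psi)\longrightarrow2\binom84 2^{-8}=\frac{35}{64}.
$$

Since $p\le1$, excluding an event of vanishing probability does not change this limit. The required states therefore exist. ∎

### 3. Testing and decomposition

*Proof of Corollary 3.* For the upper bound, apply Theorem 1 with $L=0$ and $r=W(\rho)^{-13/7}\ge1$, and use $w_r\le\sqrt{r+1}\,W$.

For the lower bound, write $\gamma_I$ for the ordered Majorana monomial indexed by $I\subseteq\{1,\dots,2n\}$. Expanding the commuting factors of $e^{i\theta x}$ gives

$$
\langle e^{i\theta x}\rangle_{\rho\otimes\rho}=\sum_{|I|\text{ even}}\cos^{2n-|I|}(\theta/2)\,\sin^{|I|}(\theta/2)\,|\operatorname{Tr}\rho\gamma_I|^2\ge0 .
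$$

By Fourier inversion, zero is a most likely value of $x$. For $r>0$, Proposition 2 gives $\Pr[|x|\le\sqrt{8r}]\ge w_r^2/2$. Hence

$$
p(\rho)\ge\frac{w_r^2}{2(2\sqrt{8r}+1)}\ge\frac{w_r^2}{8(r+1)}.
$$

The case $r=0$ follows by letting $r\downarrow0$. ∎

*Proof of Corollary 4.* Take $L=8\sqrt{(r+1)/\varepsilon}$. If $w_r(\rho)\ge\alpha$, Proposition 2 gives $\Pr[|\Lambda|\le L]\ge\alpha^2-\varepsilon/4$. If $w_{r'}(\rho)\le\alpha^2-\varepsilon$ and the constant in $r'$ is large enough, Theorem 1 bounds the same probability by $\alpha^2-3\varepsilon/4$. Compare the empirical frequency with $\alpha^2-\varepsilon/2$ and apply Hoeffding's inequality. ∎

*Proof of Corollary 5.* Choose the constant in $r$ so that the error term in Eq. (1) is at most $\varepsilon/2$. Start with the remainder $\psi$. While some projector $\mathbf 1(N_g\le r)$ captures squared norm greater than $\varepsilon/2$ of the remainder, remove that component and call it $\psi_i$.

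Each step is an orthogonal decomposition of the current remainder. The squared norms therefore add to one, and the process stops after at most $2/\varepsilon$ steps. If the final remainder $\psi_\ast$ is nonzero, apply Theorem 1 to its normalization and multiply by $\|\psi_\ast\|^2$. This gives

$$
\|\mathbf 1(|\Lambda|\le L)\,\psi_\ast\otimes\phi\|^2\le\max_g\|\mathbf 1(N_g\le r)\psi_\ast\|^2+\varepsilon/2\le\varepsilon .\qquad∎
$$
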